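# Gauss-Newton reinforcement learning for model predictive control: a sharp local rate and exponentially small regions of fast convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Gauss-Newton reinforcement learning tunes model predictive control (MPC) using only first-order policy sensitivities. It is known to converge superlinearly near a nondegenerate optimum when the policy class is smooth and contains the optimal policy. We show that no such guarantee for MPC can be uniform in the prediction horizon $N$. For a scalar linear-quadratic plant, we construct a tracking MPC with the exact nominal model, unit weights and two time-varying inequality constraints per stage. The learning objective is exactly a concave parabola, and its maximum is within $4^{4-N}$ of the optimal reward. Nevertheless, every exact Gauss-Newton step multiplies the error by the same factor, which can be prescribed anywhere in $(0,1)$.

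We also determine the worst-case local rate. Consider a smooth stochastic plant with stationary optimal actions, a nondegenerate optimum, and a Lipschitz policy with $K$ transversal switching surfaces. One step reduces an error $\varepsilon\le c/K$ to at most $CK(\varepsilon+\Delta^{1/3})\varepsilon$, where $\Delta$ is the optimality gap of the policy class. Both terms are attained by linear MPC with horizon $O(\log K)$. Moreover, every deterministic method that sees the MPC only near its iterates can be held to linear convergence for $\Omega(N)$ iterations.

## 1 Introduction

Model predictive control (MPC) computes each action by solving a constrained optimal control problem. Reinforcement learning (RL) can tune the parameters of this problem for closed-loop performance (Gros and Zanon, 2020). Because every recorded transition costs one optimization, update rules that need few iterations are valuable.

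Furmston et al. (2016) study approximate Newton methods for stochastic policies. Kordabad et al. (2022) give a Hessian approximation for deterministic policies that is exact at the optimal policy, and Brandner and Lucia (2024) apply it to MPC using second-order sensitivities. Brandner et al. (2025) discard these sensitivities and show that the remaining Gauss-Newton matrix still gives superlinear convergence. The guarantees for deterministic policies assume a twice differentiable policy class that is *rich*, meaning that it contains the optimal policy. For nonsmooth MPC policies, Zuliani et al. (2025) prove convergence of a first-order method to critical points.

An MPC policy has kinks where its active set changes, and it is rarely exactly rich. One might expect both defects to be harmless. Process noise averages over the kinks, and for smooth least squares the Gauss-Newton contraction factor is at most proportional to the residual norm (Dennis and Schnabel, 1983). This suggests fast convergence whenever the learning objective is well conditioned and the optimality gap $\Delta$ is small. We show that this expectation is false. Our contributions are threefold:

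1) We give a tracking MPC with an exactly quadratic learning objective and $\Delta<4^{4-N}$, on which the Gauss-Newton method converges exactly linearly, with any prescribed factor (Theorem 3). Second-order sensitivities do not change the iterates.

2) Under Assumptions 1–3 (smooth plant, stationary optimal actions, $K$ transversal switching surfaces, nondegenerate optimum), we bound the contraction factor at a small distance $\varepsilon$ by $CK(\varepsilon+\Delta^{1/3})$. Both terms are attained (Theorems 1, 4 and 5). For linear MPC with fixed regularity constants and $O(N)$ constraints, the worst-case radius of fast convergence and the tolerable gap are therefore $2^{-\Theta(N)}$.

3) We show that no deterministic rule using only local information on the MPC avoids a linear phase of length $\Omega(N)$, even for rich classes (Theorem 6). Solving the MPC again on the recorded states removes the dependence on $K$, provided the objective has quadratic growth and the resulting subproblem is solved exactly (Theorem 2).

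The constructions use repeated folding of an interval. This device appears in polyhedral approximation (Ben-Tal and Nemirovski, 2001), in neural network theory (Telgarsky, 2016; Yarotsky, 2017) and in compact relaxations of the square function (Beach et al., 2022). Hempel et al. (2015) represent piecewise affine maps by parametric programs. Li et al. (2026) convert ReLU networks, including iterated tent maps, into parametric quadratic programs of linear size. Exponentially many critical regions are thus known to occur. It is also known that pathwise derivatives miss the contribution of jumps (Suh et al., 2022). To our knowledge, the resulting limits on second-order policy optimization, and the matching rate, are new.

Section 2 fixes the setting and Section 3 proves the upper bounds. Section 4 presents the tracking MPC, Section 5 proves the remaining lower bounds, and Section 6 concludes.

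## 2 Preliminaries

### 2.1 Markov decision processes

The states form a compact cube $\mathcal S\subset\mathbb R^{n_s}$, and the admissible state-action pairs form a compact convex set $\mathcal Z$. We write $\rho(s^+|s,a)$ for the transition density, $\rho_0$ for the initial density, $R$ for the reward and $\gamma\in(0,1)$ for the discount factor. A deterministic policy $\pi$ has value functions $V^\pi,Q^\pi$ and expected cumulative reward $J(\pi)=\int\rho_0V^\pi$. The optimal policy is $\pi^\star$, with value functions $V^\star,Q^\star$.

The discounted state density $d^\pi$ has mass $1/(1-\gamma)$ and solves

$$d^\pi=\rho_0+\gamma\int\rho(\cdot|s,\pi(s))\,d^\pi(s)\,ds.\tag{1}$$

For two policies, let $A(s)=Q^\pi(s,\pi'(s))-V^\pi(s)$, and let $\mathcal T$ be the transition operator of $\pi'$. The performance difference identities (Kakade and Langford, 2002) are

$$V^{\pi'}-V^\pi=\sum_{t\ge0}\gamma^t\mathcal T^tA,\qquad J(\pi')-J(\pi)=\int d^{\pi'}A.\tag{2}$$

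Integrals and the norms $\|\cdot\|_1,\|\cdot\|_2$ of functions refer to Lebesgue measure on $\mathcal S$. We abbreviate

$$r^\pi(s)=\nabla_aQ^\pi(s,\pi(s)),\qquad H^\pi(s)=\nabla_a^2Q^\pi(s,\pi(s)).$$

### 2.2 Iterative policy optimization

Let $\pi_\theta$ be parameterized over a compact convex set $\Theta\subset\mathbb R^{n_\theta}$. Write $J(\theta),d_\theta,r_\theta,H_\theta$ for the quantities above, and $P_\theta=\nabla_\theta\pi_\theta$. The policy gradient (Silver et al., 2014) and the Gauss-Newton matrix (Brandner et al., 2025) are

$$g(\theta)=\int d_\theta P_\theta^\top r_\theta,\qquad M_2(\theta)=\int d_\theta P_\theta^\top H_\theta P_\theta .$$

We study the step

$$\theta^+=\theta-M_2(\theta)^{-1}g(\theta)\tag{3}$$

with exact expectations and exact value functions. The approximate Newton method of Kordabad et al. (2022) adds to $M_2$ a term $M_1$ that is linear in the pointwise second derivative $\nabla_\theta^2\pi_\theta$.

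Let $\theta^\star$ maximize $J$ on $\Theta$. The *optimality gap* of the class is

$$\Delta=J(\pi^\star)-J(\theta^\star).$$

A rich class has $\Delta=0$.

### 2.3 Linear model predictive control as policy

By a *linear MPC* we mean an optimal control problem with affine dynamics, affine constraints and convex quadratic costs, all possibly time-varying. After the equalities are eliminated, it must be a feasible, strictly convex quadratic program in which $(s,\theta)$ enters affinely in the linear cost and the right-hand sides. The policy is the first optimal input.

The solution is continuous and piecewise affine in $(s,\theta)$, with one affine law per active set (Bemporad et al., 2002). Hence $M_1=0$, and the approximate Newton method coincides with (3).

With $n_g$ inequalities there are at most $2^{n_g}$ laws. Two different laws agree on at most one hyperplane, so the facets between different laws lie on at most $4^{n_g}$ hyperplanes. We call the MPC *$L$-transversal* if the normal $(\nu_s,\nu_\theta)$ of each such facet satisfies $\|\nu_\theta\|\le L\|\nu_s\|_\infty$. Its kinks then move through the state space at bounded speed as $\theta$ varies.

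## 3 Local rate of Gauss-Newton policy optimization

Fix $L\ge1$. Positive constants $c,C$ depend only on $L,\gamma,\mathcal Z$ and $n_\theta$, and may change from line to line.

### 3.1 Sensitivity of the action-value function

**Assumption 1.**

(a) $L^{-1}\le\rho_0\le L$ on $\mathcal S$.

(b) $R$ and $\rho$ are three times continuously differentiable in $a$. The functions and these derivatives are bounded by $L$, and the first derivatives are $L$-Lipschitz in $(s,a)\in\mathcal Z$.

(c) $r^{\pi^\star}=0$, and $V^\star(s)-Q^\star(s,a)\ge L^{-1}\|a-\pi^\star(s)\|^2$ on $\mathcal Z$.

Part (c) quantifies the stationarity and uniqueness of optimal actions used by Brandner et al. (2025). It excludes hard input bounds of the plant that carry a nonzero multiplier. It does not restrict which constraints are active inside the MPC.

**Lemma 1.** *Let Assumption 1 hold, let $\pi,\pi'$ be admissible policies, and put $\varepsilon=\|\pi'-\pi\|_2$. Then:*

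*(i) $L^{-1}\le d^\pi\le C$. The first three $a$-derivatives of $Q^\pi$ are bounded by $C$, and $\nabla_aQ^\pi$ is $C$-Lipschitz on $\mathcal Z$.*

*(ii) $\|d^{\pi'}-d^\pi\|_\infty\le C\varepsilon$.*

*(iii) $\|\nabla_a^jQ^{\pi'}-\nabla_a^jQ^\pi\|_\infty\le C\varepsilon(\|r^\pi\|_2+\varepsilon)$ for $j=1,2$.*

*(iv) $\|r^\pi\|_2^2\le C\,(J(\pi^\star)-J(\pi))$.*

**Proof.** Part (i) follows from (1), from $|V^\pi|\le L/(1-\gamma)$, and from

$$Q^\pi(s,a)=R(s,a)+\gamma\int\rho(s^+|s,a)V^\pi(s^+)\,ds^+.\tag{4}$$

For (ii), equation (1) shows that $D=d^{\pi'}-d^\pi$ solves $D=f+\gamma\int\rho(\cdot|s,\pi'(s))D(s)\,ds$ with $\|f\|_\infty\le C\varepsilon$. Hence $\|D\|_1\le\|f\|_1/(1-\gamma)$ and $\|D\|_\infty\le\|f\|_\infty+L\|D\|_1\le C\varepsilon$.

For (iii), Taylor's theorem and the Cauchy–Schwarz inequality give $\|A\|_1\le C\varepsilon(\|r^\pi\|_2+\varepsilon)$ in (2). Since $\|\mathcal T^tA\|_\infty\le L\|A\|_1$ for $t\ge1$, we obtain $\|V^{\pi'}-V^\pi\|_1\le C\|A\|_1$. Now differentiate (4).

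For (iv), identity (2) and Assumption 1 give $\|\pi-\pi^\star\|_2^2\le L^2(J(\pi^\star)-J(\pi))$. By (i), (iii) and $r^{\pi^\star}=0$,

$$\|r^\pi(s)\|\le C\|\pi(s)-\pi^\star(s)\|+C\|\pi-\pi^\star\|_2^2 .$$

The claim follows because $\mathcal Z$ is bounded. ∎

The cube root in our rate comes from the following elementary inequality of Gagliardo–Nirenberg type. We write $s_{-i}$ for $s$ without its $i$-th coordinate.

**Lemma 2.** *Let $f$ be $\Lambda$-Lipschitz on $\mathcal S$, let $\beta$ be continuous, and let $E=\{s\in\mathcal S:|s_i-\beta(s_{-i})|\le t\}$. Then*

$$\int_E\|f\|\le Ct\left(\Lambda^{1/3}\|f\|_2^{2/3}+\|f\|_2\right).$$

**Proof.** Let $l$ be the side length of $\mathcal S$. Fix $s_{-i}$. On the corresponding segment, let $m$ be the maximum of $\|f\|$ and $I$ the integral of $\|f\|^2$. We have $\|f\|\ge m/2$ on an interval of length $\min\{m/(2\Lambda),l/2\}$. Therefore $m\le2(\Lambda I)^{1/3}+(8I/l)^{1/2}$. The segment contributes at most $2tm$. Integrate over $s_{-i}$ and apply Hölder's inequality. ∎

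### 3.2 Contraction of the Gauss-Newton step

**Assumption 2.**

(a) The policy $\pi_\theta(s)$ is admissible and $L$-Lipschitz in $(s,\theta)$.

(b) There are $K\ge1$ switching surfaces $\{(s,\theta):s_{i_j}=\beta_j(s_{-i_j},\theta)\}$, with each $\beta_j$ continuous and $L$-Lipschitz in $\theta$. Outside their union, the policy is twice continuously differentiable in $\theta$ and $\|\nabla^2_\theta\pi_\theta\|\le L$.

An $L$-transversal linear MPC satisfies (b) with $K\le4^{n_g}$. For every $\theta$, the sensitivity $P_\theta$ exists at almost every state. Identity (2), Lemma 1 and dominated convergence therefore show that $g=\nabla J$ despite the kinks.

**Assumption 3.** The ball of radius $1/L$ around $\theta^\star$ lies in $\Theta$, and $M_2(\theta^\star)\preceq-L^{-1}I$.

**Theorem 1.** *Let Assumptions 1–3 hold. If $\varepsilon=\|\theta-\theta^\star\|\le c/K$, then $M_2(\theta)$ is negative definite and*

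$$\|\theta^+-\theta^\star\|\le CK\left(\varepsilon+\Delta^{1/3}\right)\varepsilon.\tag{5}$$

**Proof.** Put $e=\theta-\theta^\star$. A bar marks quantities at $\theta^\star$, and unmarked quantities belong to $\theta$. Define

$$E=\bigcup_{j=1}^K\left\{s\in\mathcal S:|s_{i_j}-\beta_j(s_{-i_j},\theta^\star)|\le L\varepsilon\right\},\qquad \omega=\varepsilon+\mathbf 1_E .$$

Then $\int\omega\le CK\varepsilon$. For $s\notin E$, the segment from $(s,\theta^\star)$ to $(s,\theta)$ meets no switching surface. Using Assumption 2(b) outside $E$ and 2(a) inside it, we get almost everywhere

$$\|P-\bar P\|\le C\omega,\qquad\|\pi-\bar\pi-Pe\|\le C\varepsilon\omega.\tag{6}$$

Lemma 1 gives $|d-\bar d|+\|H-\bar H\|\le C\varepsilon$. Hence $\|M_2-\bar M_2\|\le CK\varepsilon$. For small $c$, the matrix $M_2$ is negative definite and $\|M_2^{-1}\|\le2L$.

Next, we evaluate $\nabla_aQ^\pi(s,\bar\pi(s))$ in two ways. By Taylor's theorem it equals $r-H(\pi-\bar\pi)+O(\varepsilon^2)$. By Lemma 1(iii) and (iv) it equals $\bar r+O(\varepsilon(\sqrt\Delta+\varepsilon))$. Together with (6), this gives

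$$\|r-HPe-\bar r\|\le C\varepsilon(\omega+\sqrt\Delta).$$

Multiply by $dP^\top$, integrate, and use $\int\bar d\bar P^\top\bar r=g(\theta^\star)=0$. We obtain

$$\|g-M_2e\|\le\int\|dP-\bar d\bar P\|\,\|\bar r\|+C\varepsilon(K\varepsilon+\sqrt\Delta).$$

The integral is at most $C\int\omega\|\bar r\|$. The function $\bar r$ is $C$-Lipschitz, and $\|\bar r\|_2\le C\sqrt\Delta$. Applying Lemma 2 to each of the $K$ strips gives

$$\int\omega\|\bar r\|\le C\varepsilon\sqrt\Delta+CK\varepsilon\left(\Delta^{1/3}+\sqrt\Delta\right).$$

Since $\Delta\le C$ and $\theta^+-\theta^\star=-M_2^{-1}(g-M_2e)$, the bound follows. ∎

For a smooth policy, $E$ can be taken empty and the same proof gives $C(\varepsilon+\sqrt\Delta)\varepsilon$. Kinks thus introduce the factor $K$ and turn the square root into a cube root.

### 3.3 An update that does not depend on the number of kinks

Both losses come from linearizing the policy. Consider instead the model

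$$\hat J_\theta(\vartheta)=\int d_\theta\left[r_\theta^\top(\pi_\vartheta-\pi_\theta)+\tfrac12(\pi_\vartheta-\pi_\theta)^\top H_\theta(\pi_\vartheta-\pi_\theta)\right].$$

This is the surrogate of Kakade and Langford (2002), with the action-value function expanded to second order. It uses the same plant data as (3), but evaluating it requires solving the MPC at $\vartheta$.

**Theorem 2.** *Let Assumptions 1 and 2(a) hold, and let $J(\theta^\star)-J(\vartheta)\ge L^{-1}\|\vartheta-\theta^\star\|^2$ on $\Theta$. There is $c>0$ with the following property. If $\Delta\le c$ and $\varepsilon=\|\theta-\theta^\star\|\le c$, then every maximizer $\hat\theta$ of $\hat J_\theta$ over $\{\vartheta\in\Theta:\|\vartheta-\theta\|\le c\}$ satisfies*

$$\|\hat\theta-\theta^\star\|\le C(\varepsilon+\sqrt\Delta)\,\varepsilon .$$

**Proof.** Put $\hat\varepsilon=\|\hat\theta-\theta^\star\|$ and $\sigma=\varepsilon+\hat\varepsilon\le3c$. Let $\bar\pi=\pi_{\theta^\star}$, $z=\pi_{\hat\theta}-\bar\pi$ and $a_t=\bar\pi+tz$. The choice of $\hat\theta$ and identity (2) give

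$$0\le\hat J_\theta(\hat\theta)-\hat J_\theta(\theta^\star)=\int_0^1\!\!\int d_\theta\,[r_\theta+H_\theta(a_t-\pi_\theta)]^\top z\,ds\,dt,$$

$$-L^{-1}\hat\varepsilon^2\ge J(\hat\theta)-J(\theta^\star)=\int_0^1\!\!\int d_{\hat\theta}\,\nabla_aQ^{\bar\pi}(s,a_t)^\top z\,ds\,dt .$$

By Lemma 1 and Taylor's theorem, the bracket differs from $\nabla_aQ^{\bar\pi}(s,a_t)$ by at most $C\sigma(\sigma+\sqrt\Delta)$. Moreover,

$$|d_\theta-d_{\hat\theta}|\le C\sigma,\qquad\|\nabla_aQ^{\bar\pi}(\cdot,a_t)\|_2\le C(\sigma+\sqrt\Delta),\qquad\|z\|_\infty\le L\hat\varepsilon .$$

Subtracting the two relations yields $\hat\varepsilon\le C\sigma(\sigma+\sqrt\Delta)$. For small $c$ the right side is at most $\sigma/2$. Hence $\sigma\le2\varepsilon$, which proves the claim. ∎

## 4 Analytical case study

### 4.1 System representation

All our lower bounds use the system and reward of the analytical example in Brandner et al. (2025):

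$$s^+=s+a+w,\qquad R(s,a)=-\tfrac12(s^2+a^2),\qquad\gamma=0.9 .$$

We replace their Gaussian distributions by compactly supported ones. The initial state is uniform on $\mathcal S=[-4,4]$. The noise is an independent sum $w=w_1+w_2$. Here $w_1$ is uniform on $[-\frac12,\frac12]$, and $w_2$ has a fixed even $C^\infty$ density supported in the same interval.

The scalar Riccati equation gives

$$\pi^\star(s)=(\lambda-1)s,\qquad V^\star(s)-Q^\star(s,a)=\frac{(a-\pi^\star(s))^2}{2\lambda},\tag{7}$$

where $\lambda=1-(\sqrt{1+4\gamma^2}-1)/(2\gamma)\approx0.412$. We take

$$\mathcal Z=\{(s,a):|s|\le4,\ |a-\pi^\star(s)|\le1\},\qquad\Theta=[-\tfrac14,\tfrac14].$$

Since $4\lambda+2<4$, the state stays in $\mathcal S$. Assumption 1 holds with an absolute constant.

We write $\langle f\rangle=\int_0^1f(s)\,ds$ and $\mu=1/(\lambda(1-\gamma))$. A dot denotes the derivative in $\theta$.

**Lemma 3.** *Let $\pi_\theta=\pi^\star+\delta_\theta$ satisfy Assumption 2, with $\delta_\theta$ being 1-periodic in $s$. Then*

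$$J(\theta)=J(\pi^\star)-\tfrac\mu2\langle\delta_\theta^2\rangle,\qquad g(\theta)=-\mu\langle\delta_\theta\dot\delta_\theta\rangle,\qquad M_2(\theta)=-\mu\langle\dot\delta_\theta^2\rangle .$$

**Proof.** Because of $w_1$, the next state is uniform modulo 1, whatever the current state and action are. The initial state is also uniform modulo 1. Hence $\int d_\theta f=\langle f\rangle/(1-\gamma)$ for every bounded 1-periodic $f$.

By (2) and (7), this gives the formula for $J$. It also shows that $Q^{\pi_\theta}-Q^\star$ is the constant $-\gamma\mu\langle\delta_\theta^2\rangle/2$. Thus $r_\theta=-\delta_\theta/\lambda$ and $H_\theta=-1/\lambda$, and the other two formulas follow. ∎

### 4.2 A tracking MPC with exactly linear convergence

We first record the standard folding identity.

**Lemma 4.** *Let $\tau_i=2^{1-i}\tau_1>0$ and $x_{i+1}=|x_i|-\tau_i$ for $i=1,\dots,n$. Then $|x_{n+1}|=\operatorname{dist}(x_1,G)$, where $G=\{\pm\tau_1\pm\dots\pm\tau_n\}$ is the set of odd multiples of $\tau_n$ in $(-2\tau_1,2\tau_1)$.*

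**Proof.** Let $G_i=\{\pm\tau_i\pm\dots\pm\tau_n\}$ and $G_{n+1}=\{0\}$. The set $G_i$ is symmetric, and its positive half is $\tau_i+G_{i+1}$. Hence $\operatorname{dist}(x_i,G_i)=\operatorname{dist}(x_{i+1},G_{i+1})$. ∎

For $\kappa>1$ and $N\ge5$, consider the tracking MPC

$$\begin{aligned}\min_{u}\quad&\sum_{i=1}^N(x_i-\xi_i)^2\\ \text{s.t.}\quad&x_{i+1}=x_i+u_i,\quad x_0=s,\\&x_{i+1}\ge|x_i|-\tau_i,\quad i=1,\dots,N-1,\end{aligned}\tag{8}$$

with offsets and references

$$\tau_i=2^{3-i}\lambda,\qquad\xi_1=\kappa N(\lambda s+\theta),\qquad\xi_{i+1}=-(\kappa N-i)\tau_i .$$

Each constraint stands for two linear inequalities, and the parameter shifts only the first reference. In the state variables, (8) is a Euclidean projection onto a nonempty polyhedron.

**Theorem 3.** *The policy (8) satisfies Assumptions 2 and 3 with $K=2^N$ and with $L$ depending only on $\kappa$. For all $\theta\in\Theta$,*

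$$J(\theta)=J(\pi^\star)-\Delta-\tfrac\mu2\theta^2,\qquad0<\Delta<4^{4-N},\qquad M_2(\theta)=-\kappa\mu .$$

*The Gauss-Newton method and the approximate Newton method therefore both produce*

$$\theta_k=(1-1/\kappa)^k\,\theta_0 .$$

**Proof.** Put $y=\lambda s+\theta$ and $v_i=x_{i+1}+\tau_i$, so that the constraints read $v_i\ge|x_i|$. Comparing coefficients shows that, up to a constant, the objective equals

$$N(x_1-\kappa y)^2+2N(\kappa-1)\sum_{i=1}^{N-1}\tau_iv_i+\sum_{i=1}^{N-1}(N-i)(v_i^2-x_i^2).\tag{9}$$

*Step 1: all slacks vanish.* Fix $x_1$ and parameterize the feasible set by the slacks $\sigma_i=v_i-|x_i|\ge0$. The last sum in (9) is nonnegative, and it vanishes exactly when all slacks do. Raising $\sigma_j$ by $t$ raises $v_j$ by $t$ and changes each later $v_i$ by at most $t$. Since $\tau_j>\sum_{i>j}\tau_i$, the sum $\sum\tau_iv_i$ increases in every slack. Hence $v_i=|x_i|$ at the optimum.

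*Step 2: the policy is a staircase.* With zero slacks, $2\tau_iv_i=x_i^2-x_{i+1}^2+\tau_i^2$, so the first sum telescopes. Let $h=\tau_{N-1}=2^{4-N}\lambda$, and let $G$ be the set of odd multiples of $h$ in $(-8\lambda,8\lambda)$. By Lemma 4,

$$x_1^2-x_N^2=\max_{m\in G}(2mx_1-m^2).$$

The optimal $x_1$ thus minimizes the strictly convex function

$$\varphi(x)=(x-\kappa y)^2+(\kappa-1)\max_{m\in G}(2mx-m^2).$$

Let $m\in G$ be nearest to $y$. Since $|y|\le4\lambda+\frac14$ and $h\le\lambda/2$, both neighbors $m\pm2h$ lie in $G$. We claim that

$$x_1=m+\max\{-h,\min\{h,\kappa(y-m)\}\}.\tag{10}$$

If $\kappa|y-m|\le h$, then $m$ attains the maximum at this point, and $2(x_1-\kappa y)+2(\kappa-1)m=0$ is a subgradient. If $h/\kappa<y-m\le h$, then

$$\tfrac12\partial\varphi(m+h)=\big[\,h-\kappa(y-m),\ (2\kappa-1)h-\kappa(y-m)\,\big]\ni0 .$$

The remaining case is symmetric, so (10) holds.

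*Step 3: the closed loop.* Write (10) as $x_1=y+\phi(y)$. The function $\phi$ is a triangular wave with period $2h$, mean zero and amplitude $h(1-1/\kappa)$. The action $u_0=x_1-s$ equals $\pi^\star(s)+\delta_\theta(s)$, where

$$\delta_\theta(s)=\theta+\phi(\lambda s+\theta).$$

We have $|\delta_\theta|\le1$, and the period $2^{5-N}$ in $s$ divides 1. The kinks lie on the $2^N$ lines $\lambda s+\theta=m\pm h/\kappa$, $m\in G$. The sensitivity $\dot\delta_\theta$ equals $\kappa$ on a fraction $1/\kappa$ of each period and vanishes on the rest. Therefore

$$\langle\delta_\theta^2\rangle=\theta^2+\tfrac13h^2(1-1/\kappa)^2,\qquad\langle\dot\delta_\theta^2\rangle=\kappa .$$

Lemma 3 now gives all claims, with $\theta^\star=0$ and $\Delta=\mu h^2(1-1/\kappa)^2/6<4^{4-N}$. ∎

In this example the true curvature is governed by the square of the mean sensitivity, which is 1. The Gauss-Newton matrix uses the mean of the squared sensitivity, which is $\kappa$. A longer horizon makes the stairs finer, but leaves this ratio unchanged.

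For $N=20$ and $\kappa=100$, the gap is below $3\cdot10^{-10}$. Reducing the parameter error by $10^4$ takes 917 Gauss-Newton iterations, whereas exact Newton, or gradient ascent with step size $1/\mu$, needs one. Averaging the matrices $M_2(\theta_k)$, as in Brandner et al. (2025), cannot remove the discrepancy because they are all equal. A trust region can only shorten a step that is already too short.

## 5 Worst-case MPC policies

We keep the plant of Section 4.1 and show that each term in (5) is attained.

### 5.1 Policy representation

A *folding program* starts from a vector $z_1\in\mathbb R^5$ that is affine in $(s,\theta)$. It computes

$$z_{i+1}=A_i\,(|z_{i,1}|,z_{i,2},\dots,z_{i,5})^\top+b_i,\qquad i=1,\dots,N-1,$$

and returns $z_{N,1}$. The next lemma is a stagewise version of the conversion of ReLU networks into quadratic programs; compare Li et al. (2026). Unlike (8), the resulting MPC uses auxiliary prediction states.

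**Lemma 5.** *The output of a folding program with $N-1$ absolute values is the policy of a linear MPC with horizon $N$, six prediction states, a scalar input, two inequalities per stage and one terminal equality.*

**Proof.** For $1\le i<N$, put $y_i=(u_i,z_{i,2},\dots,z_{i,5})^\top$, and impose $z_{i+1}=A_iy_i+b_i$ and $u_i\ge|z_{i,1}|$. Store $u_0$ in a sixth state and impose $u_0=z_{N,1}$ at the end of the horizon.

Choose weights $p_N=0$ and $p_i>p_{i+1}\|A_i\|^2$. The stage cost $p_i\|y_i\|^2-p_{i+1}\|A_iy_i+b_i\|^2$ is strictly convex in $y_i$. These costs sum to

$$p_1\|z_1\|^2+\sum_{i=1}^{N-1}p_i(u_i^2-z_{i,1}^2).$$

The sum is minimal exactly when $u_i=|z_{i,1}|$ for all $i$. ∎

We use the sawtooth $\psi_n(x)=\operatorname{dist}(x,2^{-n}\mathbb Z)$ for integers $n\ge0$. Applying Lemma 4 to $x+2^{-n-1}$, with offsets $4,2,\dots,2^{-n-1}$, computes it on $[-7,7]$ with $n+5$ absolute values. A positive part $x_+=(x+|x|)/2$ costs one more.

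Five registers suffice for all policies below: a working register, $s$, $\theta$, one stored value and an accumulator. All their kinks lie on lines $s=\text{const}$ or $s=\text{const}\pm\theta$, so the MPCs are 1-transversal.

### 5.2 Scalability with the prediction horizon

**Theorem 4.** *Let $b>0$, $q=b^2/(1+b^2)$, $n\ge1$ and $2^n\ge b$. There is a rich linear MPC with horizon $2n+11$ and $\theta^\star=0$ that satisfies Assumptions 2 and 3, with $K=O(2^n)$ and $L$ depending only on $b$, such that*

$$\theta^+=q\,2^{n+1}|\theta|\,\theta\quad\text{for }|\theta|\le2^{-n-1},\qquad|\theta^+-q\theta|\le q\,2^{-n-3}\quad\text{for }\theta\in\Theta .$$

*The objective is twice continuously differentiable, with $|J''+\mu|\le b^2\mu$.*

**Proof.** Take

$$\delta_\theta(s)=\theta+b\,[\psi_n(s+\theta)-\psi_n(s)] .$$

This needs $2n+10$ absolute values and has $O(2^n)$ kink lines. It satisfies $|\delta_\theta|\le1$ and $\delta_0=0$. With $W(\theta)=\frac12\langle(\psi_n(\cdot+\theta)-\psi_n)^2\rangle$, we have

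$$\tfrac12\langle\delta_\theta^2\rangle=\tfrac12\theta^2+b^2W(\theta),\qquad\langle\dot\delta_\theta^2\rangle=1+b^2 .$$

Lemma 3 gives $\theta^+=q\,(\theta-W'(\theta))$.

The function $W$ is even and $2^{-n}$-periodic. Its second derivative is the autocorrelation of the square wave $\psi_n'$, so

$$W''(\theta)=\langle\psi_n'(\cdot+\theta)\,\psi_n'\rangle=1-2^{n+2}|\theta|\qquad\text{for }|\theta|\le2^{-n-1}.$$

On this interval, $W'(\theta)=\theta-2^{n+1}|\theta|\theta$. By periodicity, $|W'|\le2^{-n-3}$ and $|W''|\le1$ everywhere. The claims follow. ∎

This attains the term $K\varepsilon^2$ in (5). Convergence is asymptotically quadratic, in agreement with Brandner et al. (2025). However, the contraction factor stays at least $3q/4$ until the error falls below $2^{-n-1}$. For fixed $b<1$, this happens although $J$ is strongly concave with a condition number independent of the horizon.

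### 5.3 Influence of the optimality gap

**Theorem 5.** *Let $n\ge0$ and $0<\eta\le1/32$. There is a linear MPC with horizon $n+9$ that satisfies Assumptions 2 and 3, with $K=O(2^n)$ and an absolute constant $L$. Its objective is strongly concave with $\theta^\star=0$, and*

$$\mu\eta^3\le\Delta\le54\mu\eta^3,\qquad\lim_{\theta\to0}\frac{\theta^+}{\theta}\le-2^n\eta\le-cK\Delta^{1/3}.$$

**Proof.** Let $t=\psi_0(s)$. Under $\langle\cdot\rangle$, this variable has density 2 on $[0,\frac12]$. Put $\ell=2^{-n-1}\eta$, and let $\chi(t)$ be the distance from $t$ to the $2^n$ odd multiples of $\ell$ in $(0,\eta)$. Lemma 4, applied to $t-\eta/2$, computes $\chi$ with $n+1$ absolute values. Define

$$\delta_\theta(s)=\theta-\alpha+(3\eta-t)_++\left(\theta+\tfrac\ell2-\chi(t)\right)_+ ,$$

with a constant $\alpha$ chosen next. The program has $n+8$ absolute values and $O(2^n)$ kink lines, and $\dot\delta_\theta\in\{1,2\}$.

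Put $\phi=(3\eta-t)_++(\ell/2-\chi)_+$ and $\alpha=\langle\phi\,\dot\delta_0\rangle/\langle\dot\delta_0\rangle$. This is well defined because $\dot\delta_0$ does not depend on $\alpha$. It gives $g(0)=0$. Since $\langle\phi\rangle\le9\eta^2+\ell\eta$,

$$0\le\alpha\le2\langle\phi\rangle\le19\eta^2\le\tfrac34\eta .$$

In particular, $|\delta_\theta|\le1$ on $\Theta$.

For fixed $s$, the only kink in $\theta$ is at $\theta=\chi(t)-\ell/2$. Because $\chi(t)\ge t-\eta$, the value there satisfies

$$\delta_\theta(s)=\chi(t)+(3\eta-t)_+-\tfrac\ell2-\alpha\ge\eta.\tag{11}$$

Thus $\delta_\theta\dot\delta_\theta$ has slope at least 1 away from the kink and jumps upward at it. Hence $F(\theta)=\frac12\langle\delta_\theta^2\rangle$ is strongly convex, and $\theta^\star=0$.

We have $\delta_0\ge\eta$ for $t\le\eta$, $|\delta_0|\le4\eta$ for $t\le3\eta$, and $|\delta_0|=\alpha$ otherwise. Therefore

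$$2\eta^3\le\langle\delta_0^2\rangle\le96\eta^3+\alpha^2\le108\eta^3,$$

which gives the bounds on $\Delta$.

Finally, let $|\theta|<\ell/2$. The set $U_\theta=\{t:\chi(t)<\theta+\ell/2\}$ consists of $2^n$ disjoint intervals whose endpoints move outward at unit speed. We have $F'=\langle\delta_\theta\rangle+\langle\delta_\theta\mathbf 1_{U_\theta}\rangle$. With $B=\langle\dot\delta_\theta^2\rangle\in[1,4]$, Leibniz's rule and (11) give

$$F''=B+2\sum_{t\in\partial U_\theta}\delta_\theta\ \ge\ B+2^{n+2}\eta .$$

The function $B$ is continuous, and $\theta^+=\theta-F'/B$ by Lemma 3. Hence $\theta^+/\theta\to1-F''(0)/B(0)\le-2^n\eta$. ∎

This attains the term $K\Delta^{1/3}\varepsilon$ in (5). Taking $n=0$ shows that the exponent $1/3$ cannot be improved even at a fixed horizon. The missing curvature is the sum over $\partial U_\theta$. It is carried by the switching surfaces, so the pointwise term $M_1$ does not contain it.

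**Corollary 1.** *Fix a sufficiently large $L$. On the plant of Section 4.1, consider all $L$-transversal linear MPCs with at most $2N$ inequalities that satisfy Assumptions 2(a) and 3. As $N\to\infty$:*

*(i) Among those with $\Delta=0$, the largest radius on which (3) is guaranteed to reduce the error by a factor of four is $2^{-\Theta(N)}$.*

*(ii) The largest bound on $\Delta$ that guarantees local convergence of (3) to $\theta^\star$ is $2^{-\Theta(N)}$.*

**Proof.** Theorem 1 with $K\le16^N$ shows that both quantities are at least $2^{-O(N)}$.

For (i), Theorem 4 with $b=1$ gives $\theta^+=\theta/2$ at $\theta=2^{-n-1}$, where we may take $n=\lfloor(N-11)/2\rfloor$.

For (ii), take $n=N-9\ge6$ and $\eta=2^{1-n}$ in Theorem 5. Then $\Delta\le C8^{-N}$, and $|\theta^+|\ge\frac32|\theta|$ near zero. No sequence of iterates converges to $\theta^\star$ unless it hits $\theta^\star$ exactly, and every nonzero start near $\theta^\star$ leaves a fixed neighborhood of it. ∎

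Local convergence in (ii) means that nearby iterates stay nearby and converge. The instability concerns the parameters and need not cause a large loss of reward. The slow progress in Theorem 3, by contrast, holds on all of $\Theta$.

### 5.4 Comparison to other update rules

Exact Newton solves the example of Theorem 3 at once. We now show that a different update rule does not help in general.

For a given $n$, a *local method* is a deterministic rule that knows the plant and chooses iterates $\theta_0,\theta_1,\ldots\in\Theta$. After choosing $\theta_k$, it receives $\pi_\theta(s)$ for every $s\in\mathcal S$ and every $\theta$ with $|\theta-\theta_k|\le2^{-3n-4}$. It has unlimited memory and computation, but no other access to the MPC.

This information determines the value functions, the sensitivities of all orders, and all existing derivatives of $J$ at $\theta_k$. The definition therefore covers exact Newton, BFGS, Adam, and the momentum and trust-region scheme of Brandner et al. (2025), each with exact expectations. Trial points of a line search count as iterates.

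**Theorem 6.** *For every $n\ge1$ and every local method, there is a rich linear MPC with horizon $5n+11$ such that*

$$|\theta_k-\theta^\star|\ge\tfrac14\,6^{-k-1},\qquad k=0,\dots,n-1 .$$

*It satisfies Assumptions 2 and 3 with an absolute constant $L$, and its sensitivity lies in $[\frac57,\frac53]$.*

**Proof.** We adapt the classical adversary argument for bisection (Sikorski, 1982). For signs $\nu_0,\dots,\nu_{n-1}$, define

$$\varrho_k=\tfrac146^{-k},\qquad m_0=0,\qquad m_{k+1}=m_k+\tfrac13\nu_k\varrho_k .$$

The intervals $I_k=[m_k-\varrho_k,m_k+\varrho_k]$ are nested. Let $f$ interpolate the values $f(m_k\pm\varrho_k)=\pm\varrho_k$, $0\le k\le n$, linearly, and put $f(z)=z$ outside $I_0$. Its slopes are $\frac57$, $1$ and $\frac53$, and $f(z)=z-m_n$ on $I_n$. With $\psi=\psi_{3n+3}$, take

$$\delta_\theta(s)=f(\theta+\psi(s))-\psi(s).$$

The sawtooth makes the kinks of $f$ transversal. It costs $3n+8$ absolute values, and $f$ costs $2n+2$.

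Since $0\le\psi\le2^{-3n-4}<\varrho_n$, we have $\delta_{m_n}=0$. The class is therefore rich, with $\theta^\star=m_n$ and $|\theta^\star|\le\frac1{10}$. The slope bounds give $|\delta_\theta|\le1$, uniqueness of $\theta^\star$, and Assumption 3.

Choose the signs while the method runs: $\nu_k=1$ if $\theta_k\le m_k$, and $\nu_k=-1$ otherwise. Then $\operatorname{dist}(\theta_k,I_{k+1})\ge\varrho_{k+1}$. The information returned at $\theta_k$ depends only on $f$ within distance $2^{-3n-3}<\varrho_n$ of $\theta_k$, and hence only on $f$ outside $I_{k+1}$. That part of $f$ is fixed by $\nu_0,\dots,\nu_k$. All answers are thus consistent with the final MPC. Since $\theta^\star\in I_{k+1}$, the bound follows. ∎

The update of Theorem 2 escapes this bound because it solves the MPC at additional parameter values within each iteration. Theorem 6 thus limits the number of parameter values at which the MPC is solved, and not the amount of plant data.

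## 6 Conclusion and future work

Under Assumptions 1–3, the local contraction factor of Gauss-Newton policy optimization is at most of order $K(\varepsilon+\Delta^{1/3})$, and neither term can be improved. Since $K$ can be exponential in the horizon, the superlinear regime can be exponentially small, and an exponentially small optimality gap can remove it. The latter already happens for a scalar tracking MPC with an exactly quadratic learning objective. Second-order sensitivities do not help in these examples, whereas solving the MPC again on the recorded states does.

The examples are worst-case constructions with designed, time-varying constraints. They do not show how often the effect occurs in process control. Open questions include an average-case analysis, an upper bound for plants with strongly active input constraints, and the computational cost of the update in Theorem 2.
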